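# A DIRECT PROOF OF THE REGULARIZATION THEOREM FOR STRONG-WEAK STACKELBERG PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aboussoror and Loridan regularized the strong-weak Stackelberg problem by means of $\epsilon$-optimal responses of the follower. Under compactness, semicontinuity and strict quasiconvexity assumptions, with finite lower level values, the regularized problems have solutions. If the leader's objective is continuous, their values converge to the original value, and their solutions accumulate only at projections of hybrid exact lower Stackelberg equilibria. We give a short self-contained proof, which uses no lower semicontinuity of a multifunction, no continuity of the lower level value and no theorem on marginal functions. Convexity serves only to exclude nonglobal local minima of the follower.

*Mathematics Subject Classification:* 91A65, 90C31, 90C25.
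*Key words:* Two-level optimization, regularization, approximate solutions, local minima.

## 1. Introduction and motivation

Consider nonempty subsets $X$ and $Y$ of finite dimensional Euclidean spaces, with $Y$ compact, and a lower semicontinuous function $f_2:X\times Y\to\mathbb R\cup\{+\infty\}$. For $x\in X$ and $\epsilon\ge0$, put

$$v_2(x)=\min_{y\in Y}f_2(x,y),\qquad M_2(x,\epsilon)=\{y\in Y: f_2(x,y)\le v_2(x)+\epsilon\},\qquad M_2(x)=M_2(x,0).$$

Let $T=\bigcup_{x\in X}M_2(x)$ and $f_1:X\times T\times Y\to\mathbb R$. We study the problems

$$(S_\epsilon)\qquad \operatorname*{Min}_{x\in X}\ \inf_{y\in M_2(x)}\ \sup_{z\in M_2(x,\epsilon)}f_1(x,y,z),$$

whose values are denoted by $v_1(\epsilon)$. The terminology comes from [2].

**Definition 1.1.** *The strong-weak Stackelberg problem is $(S)=(S_0)$, with value $v_1=v_1(0)$. Its regularizations are the problems $(S_\epsilon)$, $\epsilon>0$.*

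**Definition 1.2.** *$M^0$ is the set of $x\in X$ such that $f_1(x,y,z)=v_1$ for some $y,z\in M_2(x)$. Such triples $(x,y,z)$ are the hybrid exact lower Stackelberg equilibria.*

Continuous data on compact sets do not guarantee a solution to $(S)$ [2, Remark 1.1]. The main result of Aboussoror and Loridan provides a substitute. It has three parts [2, Propositions 2.6–2.7, 2.10 and 2.13], whose assumptions are written out in section 2.

**(A)** *Let $X$ be compact, $Y$ convex, $v_2$ finite and $f_1$ lower semicontinuous. Let $f_2$ be strictly quasiconvex in $y$ and have convergent recovery sequences. Then $(S_\epsilon)$ has a solution for every $\epsilon>0$. If $f_1$ is also upper semicontinuous in $z$, the value $v_1(\epsilon)$ is attained by a triple with $y\in M_2(x)$ and $z\in M_2(x,\epsilon)$.*

**(B)** *If $f_2$ has recovery sequences and $f_1$ is upper semicontinuous in $z$, then $v_1(\epsilon)\to v_1$ as $\epsilon\to0^+$.*

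**(C)** *If $f_2$ has recovery sequences, $f_1$ is continuous and $x_n$ solves $(S_{\epsilon_n})$ with $\epsilon_n\to0^+$, then every cluster point of $(x_n)$ in $X$ belongs to $M^0$.*

**Remark 1.1.** The finiteness of $v_2$ is taken for granted in [2, Remark 2.1], although only $f_2\not\equiv+\infty$ is formally assumed there. We make it explicit because (A) is false without it. Take $X=Y=[0,1]$ and

$$f_1(x,y,z)=x+z,\qquad f_2(x,y)=\frac{1+y}{x}\ \text{ for }x>0,\qquad f_2(0,y)=+\infty .$$

All the other assumptions hold. The objective of $(S_\epsilon)$ equals $x+\min(1,\epsilon x)$ for $x>0$ and $1$ for $x=0$, so it has no minimum.

The proof of (A) in [2] imports from the work of Loridan and Morgan the closedness and the lower semicontinuity of the multifunction $M_2(\cdot,\epsilon)$. It then applies two theorems of Lignola and Morgan on marginal functions. For weak problems, where $f_1$ does not depend on $y$, the regularization is studied in [8], and recent accounts still obtain existence from lower semicontinuity of the multifunction [12, Theorem 2.3.4], [10, Remark 4.5]. A related method uses strict $\epsilon$-solutions [9, 7, 13]; it is applied to strong-weak problems in [1].

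The delicate step in the usual proof is to approximate a point lying exactly at the level $v_2(x)+\epsilon$ by $\epsilon$-solutions of nearby problems. We avoid this step. We minimize over $(x,y)$ jointly and look at the *open set of responses that would cost the leader too much*. One passage to the limit shows that $f_2(x,\cdot)\ge v_2(x)+\epsilon$ on this set, and a point of equality would be a nonglobal local minimizer. Part (B) is then an exchange of infima and needs no recovery sequences. Part (C) holds for every minimizing sequence of $(S)$, so the behaviour of the sets $M_2(x_n,\epsilon_n)$ need not be studied.

The ingredients are not new; our contribution is the shorter route through them.

- Proposition 2.1 is the standard argument for convergence of minimizers under epi-convergence [3].
- Inequality $(*)$ below is a contrapositive form of the stability of strict $\epsilon$-solutions [9].
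- Comparing a response with a second copy of the follower's variable is the device of [15, 6].
- Zang and Avriel [14] related the absence of nonglobal local minima to the lower semicontinuity of level sets.
- The compactness argument in (B) is Dini's. For weak problems, the two steps of our proof of (C) have counterparts in [5, section 4.2] and [10, Theorem 5.2].

Section 2 contains the whole proof and relies on none of these works. Section 3 recovers the application given in [2].

## 2. Properties of the regularized problem

### 2.1. Results for the lower level problems

Given $x_n\to x$ in $X$ and $z\in Y$, a *recovery sequence* for $z$ is a sequence $(z_n)$ in $Y$ such that

$$\limsup_{n\to+\infty}f_2(x_n,z_n)\le f_2(x,z).$$

The assumptions carry the same numbers as in [2].

(2.1) $f_2$ is lower semicontinuous on $X\times Y$.

(2.2) Whenever $x_n\to x$ in $X$, every $z\in Y$ has a recovery sequence converging to $z$.

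(2.3) $Y$ is convex and compact.

(2.4) If $f_2(x,y)<f_2(x,z)$ and $0<\theta<1$, then $f_2(x,\theta y+(1-\theta)z)<f_2(x,z)$ (strict quasiconvexity).

(2.5) Whenever $x_n\to x$ in $X$, every $z\in Y$ has a recovery sequence, not necessarily convergent.

**Throughout this section, $Y$ is compact and (2.1) holds.** The sets $M_2(x,\epsilon)$ are therefore nonempty and compact. Let

$$G=\{(x,y)\in X\times Y: y\in M_2(x)\}.$$

**Proposition 2.1.** *Under* (2.5), *and hence under* (2.2), *$G$ is closed in $X\times Y$.*

*Proof.* Let $(x_n,y_n)\in G$ converge to $(x,y)\in X\times Y$. For any $z\in Y$, with recovery sequence $(z_n)$,

$$f_2(x,y)\le\liminf_{n\to+\infty} f_2(x_n,y_n)\le\limsup_{n\to+\infty} f_2(x_n,z_n)\le f_2(x,z).\qquad\square$$

**Remark 2.1.** Assumptions (2.3) and (2.4) imply:

(L) For every $x\in X$, each local minimizer of $f_2(x,\cdot)$ on $Y$ with finite value is a global minimizer.

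Indeed, if $f_2(x,y)<f_2(x,z)$, the points $\theta y+(1-\theta)z$ have smaller values than $z$ and tend to $z$ as $\theta\to0^+$. We shall use only (L).

### 2.2. Results for the upper level problem

The leader's objective may satisfy the following assumptions.

(2.6) $f_1$ is lower semicontinuous on $X\times T\times Y$.

(2.7) Each function $f_1(x,y,\cdot)$ is upper semicontinuous on $Y$.

(2.8) Each function $f_1(x,\cdot,z)$ is lower semicontinuous on $T$.

(2.9) $f_1$ is continuous on $X\times T\times Y$.

For $\epsilon\ge0$ and $(x,y)\in G$, write

$$w_1(x,y,\epsilon)=\sup_{z\in M_2(x,\epsilon)}f_1(x,y,z),\qquad u_1(x,\epsilon)=\inf_{y\in M_2(x)}w_1(x,y,\epsilon).$$

Both functions are nondecreasing in $\epsilon$, and

$$v_1(\epsilon)=\inf_{x\in X}u_1(x,\epsilon)=\inf_{(x,y)\in G}w_1(x,y,\epsilon).$$

The next three propositions contain (A), (B) and (C) respectively.

**Proposition 2.2.** *Let $\epsilon>0$. Assume* (2.2), (2.6), (L) *and that $v_2$ is finite. Then $w_1(\cdot,\cdot,\epsilon)$ is lower semicontinuous on $G$.*

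*If $X$ is also compact, this function has a minimizer $(\bar x,\bar y)\in G$, and $\bar x$ solves $(S_\epsilon)$. If* (2.7) *holds as well, then $f_1(\bar x,\bar y,\bar z)=v_1(\epsilon)$ for some $\bar z\in M_2(\bar x,\epsilon)$.*

*Proof.* Let $c\in\mathbb R$ and let $(x_n,y_n)\to(x,y)$ in $G$, with $w_1(x_n,y_n,\epsilon)\le c$ for all $n$. By (2.6), the set

$$O=\{z\in Y: f_1(x,y,z)>c\}$$

is open in $Y$. We must show that it does not meet $M_2(x,\epsilon)$.

Take $z\in O$ and a recovery sequence $z_n\to z$. For large $n$, (2.6) gives $f_1(x_n,y_n,z_n)>c$. Hence $z_n\notin M_2(x_n,\epsilon)$, which means that $f_2(x_n,y_n)+\epsilon<f_2(x_n,z_n)$. Passing to the limit as in Proposition 2.1, we obtain

$$(*)\qquad f_2(x,y)+\epsilon\le f_2(x,z)\qquad\text{for all }z\in O.$$

The left-hand side is the finite number $v_2(x)+\epsilon$. Since $O$ is open, a point of equality in $(*)$ would be a local minimizer of $f_2(x,\cdot)$ that is not global, contrary to (L). So $(*)$ is strict, and $O\cap M_2(x,\epsilon)=\emptyset$. Thus $w_1(x,y,\epsilon)\le c$.

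If $X$ is compact, then $G$ is nonempty and compact by Proposition 2.1, so a minimizer $(\bar x,\bar y)$ exists. It satisfies $v_1(\epsilon)\le u_1(\bar x,\epsilon)\le w_1(\bar x,\bar y,\epsilon)=v_1(\epsilon)$. Under (2.7), take for $\bar z$ a maximizer of $f_1(\bar x,\bar y,\cdot)$ on the compact set $M_2(\bar x,\epsilon)$. $\square$

**Proposition 2.3.** *Assume* (2.7). *Then, for all $(x,y)\in G$, as $\epsilon\to0^+$,*

$$w_1(x,y,\epsilon)\to w_1(x,y,0),\qquad u_1(x,\epsilon)\to u_1(x,0),\qquad v_1(\epsilon)\to v_1 .$$

*Proof.* Let $c>w_1(x,y,0)$. The compact sets $\{z\in M_2(x,\epsilon): f_1(x,y,z)\ge c\}$, $\epsilon>0$, are nested and have empty intersection. Hence one of them is empty, and $w_1(x,y,\epsilon)\le c$ for that $\epsilon$. Therefore

$$w_1(x,y,0)=\inf_{\epsilon>0}w_1(x,y,\epsilon).$$

Take the infimum over $y\in M_2(x)$, or over $(x,y)\in G$, and exchange the two infima. By monotonicity, each infimum over $\epsilon>0$ is the limit as $\epsilon\to0^+$. $\square$

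**Proposition 2.4.** *Assume* (2.5) *and* (2.9). *If $u_1(x_n,0)\to v_1$, then every cluster point $x\in X$ of $(x_n)$ belongs to $M^0$. This applies whenever $x_n$ solves $(S_{\epsilon_n})$ and $\epsilon_n\to0^+$.*

*Proof.* Choose $y_n\in M_2(x_n)$ with $w_1(x_n,y_n,0)\to v_1$, and let $z_n$ maximize $f_1(x_n,y_n,\cdot)$ on $M_2(x_n)$. Then $f_1(x_n,y_n,z_n)\to v_1$. Since $Y$ is compact, a subsequence of $(x_n,y_n,z_n)$ converges to some $(x,y,z)$. Proposition 2.1 gives $y,z\in M_2(x)$, and (2.9) gives $f_1(x,y,z)=v_1$.

If $x_n$ solves $(S_{\epsilon_n})$, then $v_1\le u_1(x_n,0)\le u_1(x_n,\epsilon_n)=v_1(\epsilon_n)$, and the last term tends to $v_1$ by Proposition 2.3. $\square$

This completes the proof of (A), (B) and (C).

**Remark 2.2.** Condition (L) cannot be dropped from Proposition 2.2. Take $X=[0,1]$, $Y=\{0,1\}$, $f_2(x,y)=xy$, $f_1(x,y,z)=x+z$ and $0<\epsilon<1$. Then $u_1(x,\epsilon)$ equals $x+1$ for $x\le\epsilon$ and $x$ for $x>\epsilon$, so it has no minimum.

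**Remark 2.3.** The complementary results for fixed $x$ [2, Propositions 2.12 and 2.14] follow from Proposition 2.3. Assume (2.7) and (2.8). For every $\epsilon\ge0$, the function $w_1(x,\cdot,\epsilon)$ is finite and is a supremum of lower semicontinuous functions. It therefore has a minimizer on $M_2(x)$. If $y_n$ is such a minimizer for $\epsilon_n\to0^+$ and $y_n\to y$, then $y\in M_2(x)$ and

$$w_1(x,y,0)\le\liminf_{n\to+\infty} w_1(x,y_n,0)\le\lim_{n\to+\infty} u_1(x,\epsilon_n)=u_1(x,0).$$

So $y$ is a minimizer for $\epsilon=0$. Conversely, any minimizer $y$ for $\epsilon=0$ satisfies $w_1(x,y,\epsilon)-u_1(x,\epsilon)\to0$. Given $\eta>0$, it is thus an $\eta$-minimizer for all small $\epsilon$.

## 3. Example: the best error bound for a system of convex inequalities

### 3.1. The problem

Let $f$ be the maximum of finitely many closed proper convex functions on $\mathbb R^N$, and let $C=\{x: f(x)\le0\}$. Assume:

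(3.1) $C$ is compact, $C\subset\operatorname{int}(\operatorname{dom}f)$, and $f(x_0)<0$ for some $x_0$.

Let $X$ be the boundary of $C$. For $x\in X$ and $\epsilon\ge0$, let $\partial_\epsilon f(x)$ be the set of $z$ such that $f(x')\ge f(x)+\langle z,x'-x\rangle-\epsilon$ for all $x'$, and let $\partial f=\partial_0f$. Consider

$$(S_\epsilon)\qquad \operatorname*{Min}_{x\in X}\ \inf_{y\in\partial f(x)}\ \sup_{z\in\partial_\epsilon f(x)}\frac{\langle z,y\rangle}{\|y\|}.$$

By a formula of Auslander and Crouzeix [4], recalled in [2, Proposition 3.1], $1/v_1$ is the least $k$ such that $d(x,C)\le k\max(f(x),0)$ for all $x$. This formula motivates the problem and is not used below.

### 3.2. Existence and convergence

**Proposition 3.1.** *Assume* (3.1). *For every $\epsilon>0$, $(S_\epsilon)$ has a solution and its value is attained by an admissible triple. As $\epsilon\to0^+$, $v_1(\epsilon)\to v_1$ and all cluster points of solutions belong to $M^0$. In particular, $M^0\ne\emptyset$.*

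*Proof.* On the interior of its domain, a proper convex function is continuous and has subgradients [11, Theorems 10.1 and 23.4]. Hence $f=0$ and $\partial f\neq\emptyset$ on the nonempty compact set $X$. Moreover, there are $r,K>0$ such that $f\le K$ at all points within distance $r$ of $X$.

Fix any $\epsilon_0>0$. For $x\in X$ and $0\ne z\in\partial_{\epsilon_0}f(x)$, the choice $x'=x+rz/\|z\|$ gives $\|z\|\le(K+\epsilon_0)/r$. Let $Y$ be the closed ball of this radius about $0$. With $f^*$ the conjugate of $f$, put

$$f_2(x,y)=f^*(y)-\langle x,y\rangle,\qquad f_1(x,y,z)=\frac{\langle z,y\rangle}{\|y\|}.$$

For $x\in X$, the definition of $f^*$ shows that $f_2(x,y)\ge0$, and that $f_2(x,y)\le\epsilon$ exactly when $y\in\partial_\epsilon f(x)$. Thus $v_2=0$ and $M_2(x,\epsilon)=\partial_\epsilon f(x)$ for $0\le\epsilon\le\epsilon_0$.

Since $f^*$ is lower semicontinuous and convex, (2.1) and (L) hold. Constant sequences give (2.2). Since $f(x_0)<0$, no point of $X$ minimizes $f$; so $0\notin T$ and (2.9) holds. Propositions 2.2 to 2.4 now apply, and $\epsilon_0$ was arbitrary. Cluster points exist because $X$ is compact. $\square$
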